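# Online Robust Control for Every Robustness Margin at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Le, Doyle and Yue control a system with large uncertainty by combining two independently designed parts: a robust control oracle and a rule that selects a model consistent with the data. We ask what this independence costs, since the selection rule does not know how much parameter error the oracle tolerates. For convex consistent sets in a Hilbert space, we construct one selection rule that serves all oracles. With $n$ parameters in a ball of radius $R$, it improves the mistake bound for margin $\rho$ from polynomial in $R/\rho$ to $\tilde O(n\log(R/\rho))$, and the state bound from exponential to quasi-polynomial in $R$. For a general convex parameter set, the mistake bound is nearly linear in the logarithm of the packing number. For every ellipsoid, the mistake bound and the exponent of the state bound are optimal up to polylogarithmic factors, even against controllers that know the margin. No competitive selection rule has these guarantees.

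## 1 Introduction

In the framework of Ho et al. (2021), a procedure SEL posits a parameter $\theta_t$ consistent with the observations, and an oracle $\pi$ turns it into a control action. The attraction of the scheme is that SEL is designed without reference to $\pi$. Its guarantees, however, are weak when the uncertainty is large. With the Steiner point as SEL, the mistake bound is linear in the diameter of the parameter set and the state bound is exponential in it.

A designer who knew the oracle's robustness margin could run a cutting-plane method at that accuracy and do exponentially better. This raises the question studied here.

*Must SEL know the oracle, or can one selection rule be nearly optimal for all oracles at once?*

We show that one rule, $\mathrm{SEL}^\star$, suffices. It depends only on the parameter set and the consistent sets.

- *Mistake guarantee.* For every margin $\rho$, the number of mistakes is controlled by an effective dimension of the parameter set at scale $\rho$ (Theorem 2.5).
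- *Safety guarantee.* The logarithm of the state bound is an integral of the same quantity over scales (Theorem 2.6).
- *Optimality.* For balls and all other ellipsoids, knowing the oracle gains at most polylogarithmic factors in these two quantities (Theorem 2.7 and Corollary 2.8).

### 1.1 Problem statement

The system is $x_{t+1}=f^*(t,x_t,u_t)$. Each parameter $\theta\in K$ describes a set $\mathbb T[\theta]$ of dynamics, and $f^*\in\mathbb T[\theta^*]$ for an unknown $\theta^*\in K$. Throughout, $K$ is a compact convex subset of a real Hilbert space $\mathcal H$ with norm $|\cdot|$ and closed unit ball $\mathbb B$.

**Consistent sets.** Let $P_t$ be the closure of the set of $\theta\in K$ for which some $f\in\mathbb T[\theta]$ explains all transitions up to $x_t$. Then $K=P_0\supseteq P_1\supseteq\cdots$. We assume that these sets are convex, as Ho et al. do in their reduction to convex body chasing.

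**Control objective.** A cost $\mathcal G_t(x_t,u_t)\in\{0,1\}$ records whether a mistake occurs at time $t$. The controller $\mathcal A_\pi(\mathrm{SEL})$ obtains $\theta_t\in P_t$ from SEL and applies $u_t=\pi[\theta_t](t,x_t)$. We want to bound $\sum_t\mathcal G_t(x_t,u_t)$ and $\sup_t\|x_t\|$.

Below, $C$ and $c$ are positive absolute constants, and $\tilde O(z)$ means $O((1+z)\log^C(2+z))$.

### 1.2 Motivation and related work

**Guarantees through path length.** Suppose that $\pi$ makes at most $M$ mistakes when its parameter is accurate to $\rho$, and that $K$ lies in a ball of radius $R$ in $\mathbb R^n$. Ho et al. bound the mistakes by the length of the path $(\theta_t)$. The Steiner point gives $O(M(1+nR/\rho))$.

Bubeck et al. (2020) achieved path length $O(R\sqrt{n\log n})$, and Chen, Liang and Wang (2026) reached the optimal $O(R\sqrt n)$. This route therefore ends at $O(M(1+\sqrt nR/\rho))$ mistakes, with a state bound that is still exponential in $R$. The horizon-dependent movement bounds of Martínez-Rubio and Guzmán (2026) also give powers of $R/\rho$. Without convexity, Ho et al. obtain a bound proportional to a packing number of $K$.

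For the scalar system with an unknown pole and additive noise, Ho (2026) showed that midpoint selection attains the exact minimax peak. Our results concern the whole class of systems allowed by the framework.

**Cutting planes.** At one prescribed accuracy, a count of order $n\log(R/\rho)$ is classical (Nemirovski and Yudin, 1983). Potentials that combine many scales appear in contextual search and inverse optimization (Liu et al., 2021; Sakaue, 2026). There the learner pays for its errors and may move freely.

Here movement also costs, because a large change of $\theta_t$ restarts the oracle's guarantee. Exact consistency forces a response to arbitrarily shallow cuts, and recentring after such a cut can move the point far along a wide direction. Bubeck et al. (2020, Proposition A.1) use this effect to defeat lazy Steiner points. Restarting a fine-scale method after each move of a coarse-scale method multiplies their counts. To our knowledge, no earlier selection has a nearly optimal number of jumps at all scales simultaneously.

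### 1.3 Overview of the approach

We maintain a *random* point $X_t$ of $P_t$ that maximizes a concave potential with one term for each scale. While the potential drops only slightly, every linear functional of $X_t$ changes by a small fraction of its own spread, up to an error at the scale in question. A bounded reweighting of the probability space can cancel this drift. We stack one reweighting per scale and output the reweighted mean. The output is deterministic and lies exactly in $P_t$.

Several ingredients have precedents.

- The random point is a Gaussian-perturbed regularized optimizer (Abernethy et al., 2014). Martínez-Rubio and Guzmán (2026) use such points for chasing, also with a perturbed head and a regularized tail.
- Choosing the perturbation by maximizing a determinant is in the spirit of the $\ell$-position (Pisier, 1989).
- Means under bounded reweightings underlie zonoid depth (Koshevoy and Mosler, 1997).
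- Chen, Liang and Wang (2026) also keep a hierarchy of centres in which a restart propagates to finer levels.

The new steps are stability relative to the spread (Lemma 3.2) and its use to hold all scales still together.

## 2 Main result

### 2.1 Required conditions on procedure $\pi$

We use two conditions of Ho et al.

The oracle is **uniformly $\rho$-robust with mistake constant $M\ge1$** if the following holds for every $\theta\in K$ and $f\in\mathbb T[\theta]$. On any time interval and from any state, the inputs $u_t=\pi[\theta_t](t,x_t)$ cause at most $M$ mistakes, provided that $|\theta_t-\theta|\le\rho$ throughout.

It is **$(\alpha,\beta)$-single-step robust** if, for all $t$, $x$, $\theta,\theta'\in K$ and $f\in\mathbb T[\theta]$,
$$\|f(t,x,\pi[\theta'](t,x))\|\le\alpha|\theta-\theta'|\,\|x\|+\beta .$$

### 2.2 Required conditions on procedure SEL

A *selection* assigns a point $\theta_t\in P_t$ to each finite nested sequence $P_0\supseteq\dots\supseteq P_t$ of nonempty compact convex subsets of $K$. We replace path length by a count at each scale.

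**Definition 2.1 (epochs).** For a sequence $(\theta_t)$, let $J(\rho)$ be the least $k$ such that every finite initial segment of time splits into at most $k$ intervals, on each of which $\{\theta_t\}$ has diameter at most $\rho$.

In particular, fewer than $J(\rho)$ steps have $|\theta_{t+1}-\theta_t|>\rho$.

**Definition 2.2 (size of $K$ at scale $\rho$).** The *effective dimension* $d(\rho)$ is the least integer $m\ge1$ such that
$$K\subseteq \mathsf N+\rho\sqrt m\,\mathbb B\tag{1}$$
for some set $\mathsf N$ of at most $e^m$ points in an affine subspace of dimension at most $m$.

A *box* is a set $z+\sum_i[-s_i,s_i]e_i$ with finitely many orthonormal $e_i$. The *box number* $b(\rho)$ is the maximum, over boxes in $K$, of $\sum_i k_i$, where $k_i=\#\{k\ge1:s_i>3^k\rho\}$.

Condition (1) persists when $m$ or $\rho$ increases, and $d(\rho/2)\le4d(\rho)$. Let $N(K,\rho)$ be the largest number of points of $K$ with pairwise distances greater than $\rho$.

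**Proposition 2.3.**

(a) For every $K$, $d(\rho)\le144(1+\log N(K,\rho))$.

(b) If $K$ is an ellipsoid, of finite or infinite dimension, then $d(\rho)\le10(1+b(\rho))$.

(c) If $K$ lies in a ball of radius $R$ in $\mathbb R^n$, then
$$d(\rho)\le10+5n\log\Big(1+\frac{R^2}{n\rho^2}\Big).$$
If $K$ is that ball and $R\ge4\rho$, then $b(\rho)\ge cn\log(1+R^2/(n\rho^2))$.

### 2.3 Main results

**Theorem 2.4 (chasing at all scales).** For every compact convex $K\subset\mathcal H$ there is a deterministic selection $\mathrm{SEL}^\star$ such that, on every nested sequence,
$$J(\rho)\le\bar J(\rho):=C\,d(\rho)\log^6\!\big(2d(\rho)\big)\qquad\text{for all }\rho>0 .$$

#### 2.3.1 Finite mistake guarantees

**Theorem 2.5.** For every $\rho>0$ and every uniformly $\rho$-robust oracle with mistake constant $M$, the controller $\mathcal A_\pi(\mathrm{SEL}^\star)$ satisfies
$$\sum_{t\ge0}\mathcal G_t(x_t,u_t)\le CM\,d(\rho)\log^6\!\big(2d(\rho)\big).$$

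The bound is always $M\cdot\tilde O(\log N(K,\rho))$. Inside a ball of $\mathbb R^n$ it is $M\cdot\tilde O\big(n\log(1+R^2/(n\rho^2))\big)$.

#### 2.3.2 A worst-case bound on the state norm

**Theorem 2.6.** For every $(\alpha,\beta)$-single-step robust oracle, $\mathcal A_\pi(\mathrm{SEL}^\star)$ satisfies
$$\|x_t\|\le e^{\Gamma}\big(2^{-t}\|x_0\|+2\beta\big),\qquad \Gamma=\int_{1/(2\alpha)\le r\le\operatorname{diam}K}\bar J(r)\,\frac{dr}r .$$

Inside a ball of $\mathbb R^n$, Proposition 2.3(c) gives $\Gamma=\tilde O(n\log^2(2+\alpha R))$. An optimal path-length bound gives the exponent $O(\alpha R\sqrt n)$.

#### 2.3.3 Lower bounds

The next theorem applies to every deterministic causal controller. The controller may know everything except $f^*$ and $\theta^*$, and it need not have the form $\mathcal A_\pi(\mathrm{SEL})$. Write $\log_+=\max(\log,0)$.

**Theorem 2.7.** Fix $K$.

(i) For each $\rho>0$ and integer $M\ge1$, there is a problem with convex consistent sets and a uniformly $\rho$-robust oracle with constant $M$, on which every controller can be forced to make $M\,b(\rho)$ mistakes.

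(ii) For each $\alpha>0$, there is a problem with convex consistent sets and an $(\alpha,0)$-single-step robust oracle, on which every controller has worst-case peak $\sup_t\|x_t\|$ at least $e^{\Gamma_*}\|x_0\|$, where
$$\Gamma_*=\sup_{r>0}\,b(r)\log_+(\alpha r).$$

**Corollary 2.8 (the price of not knowing the oracle).** Let $K$ be an ellipsoid. The bound of Theorem 2.5 is at most $CM(1+b(\rho))\log^6(2+b(\rho))$, and
$$\Gamma\le C(1+\Gamma_*)\log^7(2+\Gamma_*).$$

These rates require giving up competitiveness. Every competitive or weakly competitive selection in the sense of Ho et al. satisfies
$$|\theta_{t+1}-\theta_t|\le\gamma\, d_H(P_t,P_{t+1})\tag{2}$$
for some finite $\gamma$, where $d_H$ is the Hausdorff distance.

**Proposition 2.9.** Let $K=[0,R]$ and $\rho>0$. There is a problem with convex consistent sets and a uniformly $\rho$-robust oracle with $M=1$, on which every selection satisfying (2) can be forced to make at least $R/(6\rho)-2$ mistakes.

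On the same problem, $\mathrm{SEL}^\star$ makes $\tilde O(\log(2+R/\rho))$ mistakes.

**Scope.** We do not know whether the polylogarithmic factors can be removed, and we do not claim that $d(\rho)$ is sharp for every $K$. We also make no claim about running time. The algorithm below has $L$ levels and handles all $\rho$ with $d(\rho)\le2^L$, with constants independent of $L$. The passage to all $\rho$ uses compactness.

## 3 Consistent model chasing at all scales

### 3.1 A potential on random points

Assume that $K$ has more than one point, since otherwise there is nothing to prove. For $j\ge1$ put
$$m_j=2^j,\qquad\rho_j=2\inf\{\rho:d(\rho)\le m_j\}.$$
The $\rho_j$ are nonincreasing, and they are positive because $K$ contains a segment.

Choose $\mathsf N_j$ satisfying (1) for $(m_j,\rho_j)$, inside an affine subspace $z_j+V_j$ with $\dim V_j\le m_j$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, let $\Pi_j^\perp=I-\Pi_j$, and set
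$$Q_j(x)=\rho_j^{-2}|\Pi_j^\perp(x-z_j)|^2 .$$
Then $0\le Q_j\le m_j$ on $K$. We use the constants
$$\kappa_j=\frac{j^{-4/3}}{64},\quad a_j=\frac{\kappa_j}{jm_j},\quad h_j=\sqrt{2\log(2/a_j)},\quad\tau_j=\frac{\kappa_j}{8h_j},\quad\delta_j=a_j\tau_j^2 .$$
They satisfy
$$\sum_j\kappa_j\le\frac1{16},\qquad 9\le h_j^2\le Cj,\qquad\frac1{\delta_j}\le C2^jj^6 .\tag{3}$$

Fix $L$, and let $w=(w_1,\dots,w_L)$ consist of independent standard Gaussian vectors $w_j\in V_j$. A *random point of $P$* is a measurable function $X(w)$ with values in $P$. Define operators on $V_j$ by
$$S_j(X)=\mathbb E[(\Pi_jX)w_j^\top],\qquad A_j(X)=\rho_jI+\tfrac12\big(S_j(X)+S_j(X)^\top\big).$$
The potential is
$$F(X)=\sum_{j=1}^La_j\Big(\log\det\frac{A_j(X)}{\rho_j}-\mathbb EQ_j(X)\Big).$$
We set $F(X)=-\infty$ unless every $A_j(X)$ is positive definite. A determinant on the zero space equals $1$.

**Lemma 3.1 (range).** For every nonempty compact convex $P\subseteq K$, the function $F$ attains its maximum over random points of $P$. The maximum lies in $[-\frac1{16},\frac14]$.

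The *spread* of $X$ in direction $y\in\mathcal H$ is $\sigma_X(y)=\mathbb E|\langle y,X-\mathbb EX\rangle|$.

**Lemma 3.2 (relative stability).** Let $X$ maximize $F$ over random points of $P$, and let $j\le L$. If $X'$ is a random point of $P$ with $F(X')\ge F(X)-\delta_j$, then
$$\mathbb E|\langle y,X-X'\rangle|\le\kappa_j\big(\sigma_X(y)+\rho_j|y|\big)\qquad\text{for all }y\in\mathcal H.\tag{4}$$

These two lemmas are proved in Appendix A.

### 3.2 Cancelling the drift

A *weight* is a real random variable $q(w)$ with $\mathbb Eq=1$.

**Lemma 3.3 (reweighting).** Suppose that $X,X'$ satisfy (4), and let $q$ be a weight with $0\le q\le2$. There is a weight $q'$ with
$$\|q'-q\|_\infty\le8\kappa_j,\qquad\big|\mathbb E[q'X']-\mathbb E[qX]\big|\le4\kappa_j\rho_j .$$

*Proof.* Drop the index $j$. We have $\sigma_X(y)\le\sigma_{X'}(y)+2\mathbb E|\langle y,X-X'\rangle|$. Since $\kappa\le1/4$, (4) gives
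$$\sigma_X(y)+\rho|y|\le2(\sigma_{X'}(y)+\rho|y|).$$
Hence $v=\mathbb E[q(X-X')]$ satisfies $\langle y,v\rangle\le4\kappa(\sigma_{X'}(y)+\rho|y|)$ for all $y$.

The function $\sigma_{X'}+\rho|\cdot|$ is the support function of the weakly compact convex set
$$\{\mathbb E[r(X'-\mathbb EX')]:\|r\|_\infty\le1\}+\rho\mathbb B .$$
By separation, some $r$ with $\|r\|_\infty\le1$ satisfies $|v-4\kappa\,\mathbb E[r(X'-\mathbb EX')]|\le4\kappa\rho$. Take $q'=q+4\kappa(r-\mathbb Er)$. ∎

### 3.3 The selection

**Algorithm 1.** Each level $j=1,\dots,L+1$ stores a time $t_j$, a weight $q_j$ and a centre $c_j$. On receiving $P_t$:

1. Choose a maximizer $X_t$ of $F$ over random points of $P_t$, and put $\Phi_t=F(X_t)$.
2. For $j=1,\dots,L+1$ in order, *refresh* level $j$ if any of the following holds:
   - $t=0$ or $j=L+1$;
   - level $j-1$ has just been refreshed;
   - $\Phi_t<\Phi_{t_j}-\delta_j$.
3. Return $\theta_t=c_{L+1}$.

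To refresh level $j$, set $t_j=t$. If $j=1$, take $q_1=1$. Otherwise obtain $q_j$ from Lemma 3.3 at index $j-1$, applied to $(X,X',q)=(X_{t_{j-1}},X_t,q_{j-1})$. Then set $c_j=\mathbb E[q_jX_t]$. All choices are made by a fixed rule.

*Proof of Theorem 2.4.*

**The algorithm is well defined.** After level $j\le L$ has been processed, $\Phi_t\ge\Phi_{t_j}-\delta_j$. Also, $X_t$ is a random point of $P_{t_j}$. Lemma 3.2 therefore gives (4) for $(X_{t_j},X_t)$.

Inductively, $\|q_j-1\|_\infty\le8\sum_{i<j}\kappa_i\le\frac12$, so Lemma 3.3 applies at every refresh. Since $q_{L+1}\ge0$ has mean one, $\theta_t\in P_t$.

**Movement between refreshes.** A refresh of level $j+1$ establishes $|c_{j+1}-c_j|\le4\kappa_j\rho_j$. This inequality holds after every round, because a refresh of level $j$ forces one of level $j+1$. Thus
$$|\theta_t-c_j|\le\sum_{i=j}^L4\kappa_i\rho_i\le\rho_j/4 .$$
From one refresh of level $j$ until just before the next, the selected points have diameter at most $\rho_j/2$.

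**Number of refreshes.** The sequence $\Phi_t$ is nonincreasing, and by Lemma 3.1 it drops by less than $1$ in total. The potential test at level $i$ therefore fires at most $1/\delta_i$ times. By (3), level $j\le L$ is refreshed at most
$$1+\sum_{i\le j}1/\delta_i\le C2^jj^6$$
times.

Given $\rho$, let $j\ge1$ be least with $d(\rho)\le2^j$. Then $\rho_j/2\le\rho$ and $2^j\le2d(\rho)$. This proves $J(\rho)\le\bar J(\rho)$ whenever $d(\rho)\le2^L$.

**All scales.** The set of selections is a product of compact sets, with one factor $P_t$ for each finite history. It is compact by Tychonoff's theorem. Let $\mathcal C_L$ consist of the selections that satisfy $J(\rho)\le\bar J(\rho)$ on every sequence whenever $d(\rho)\le2^L$.

For a fixed finite history and a fixed $\rho$, the existence of a suitable partition is a finite union of closed conditions. So each $\mathcal C_L$ is closed. These sets are nonempty and decreasing, and we take $\mathrm{SEL}^\star$ in their intersection. ∎

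## 4 Examples

**Linearly parametrized systems.** For $x_{t+1}=\sum_{i\le n}\theta_i\psi_i(x_t,u_t)+\omega_t$ with a norm bound on $\omega_t$, the consistent sets are convex.

Robustness may be measured in any norm $\|\cdot\|_\circ$ on $\mathbb R^n$. By John's theorem there is a Euclidean norm with $\|\cdot\|_\circ\le|\cdot|\le\sqrt n\|\cdot\|_\circ$. If $K$ has $\|\cdot\|_\circ$-diameter $D$, we may take $R=\sqrt nD$. This gives $M\cdot\tilde O(n\log(1+D^2/\rho^2))$ mistakes for every margin $\rho$.

**Infinitely many parameters.** Let $K=\{\theta\in\ell_2:\sum_i i^{2s}\theta_i^2\le1\}$ with $s>0$. Consider the box with half-sides $i^{-s}/\sqrt m$ for $i\le m$.

Every $k_i$ is positive when $m^{s+1/2}<1/(3\rho)$. In the other direction, with $i_0=(\rho\sqrt m)^{-1/s}$,
$$\sum_ik_i\le\sum_is\log_+(i_0/i)\le s\,i_0 .$$
This is less than $m$ once $m$ is a large enough multiple of $\rho^{-2/(2s+1)}$. By statement (11) in Appendix A.3, it follows that for small $\rho$
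$$b(\rho)\ge c_s\rho^{-2/(2s+1)},\qquad d(\rho)\le C_s\rho^{-2/(2s+1)} .$$

For $s<1/2$, the product $\rho\,b(\rho)$ is unbounded. The adversary of Appendix A.5 then forces arbitrarily long paths, so no selection has a finite path-length guarantee. Theorem 2.5 still gives the minimax number of mistakes up to logarithms.

**Concave movement costs.** For $K$ in a ball of $\mathbb R^n$, the same selection satisfies, for every $0<p<2$,
$$\sum_t|\theta_{t+1}-\theta_t|^p\le\int_0^{2R}pr^{p-1}\bar J(r)\,dr\le C_pR^pn^{1-p/2}\log^6(2n).$$
In the ball, the same adversary forces $n$ moves longer than $R/(4\sqrt n)$, so the power of $n$ is sharp. For $p<1$, no finite bound of this kind follows from path length alone.

## Appendix A. Proofs of the main results

### A.1 Lemma 3.1

The random points of $P$ form a closed bounded convex subset of $L^2(w;\mathcal H)$, which is weakly compact. The function $F$ is concave and upper semicontinuous in norm, hence weakly upper semicontinuous. So a maximizer exists.

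A constant $X$ has $S_j(X)=0$ for all $j$, and therefore $F(X)\ge-\sum_ja_jm_j\ge-1/16$.

For the upper bound, take any $X$ with $F(X)>-\infty$, fix $j$ and drop the index. For a unit vector $u\in V$, put $g=\langle u,w_j\rangle$. Splitting $g$ into its positive and negative parts gives
$$Su=\frac{x_+-x_-}{\sqrt{2\pi}},\qquad x_\pm=\frac{\mathbb E[g_\pm\Pi X]}{\mathbb Eg_\pm}\in\Pi K .$$
Thus $S$ maps the unit ball of $V$ into $\Pi K-\Pi K$. By (1), the image of that ball under $S+\rho I$ is covered by at most $e^{2m}$ balls of radius $3\rho\sqrt m$. Comparing volumes,
$$|\det(S+\rho I)|\le e^{2m}(3\rho\sqrt m)^{\dim V}.$$

Write $S+\rho I=A+B$ with $B$ antisymmetric. The eigenvalues of $A^{-1/2}BA^{-1/2}$ are purely imaginary, so $|\det(A+B)|\ge\det A$. Hence
$$\log\det(A/\rho)\le2m+m\log(3\sqrt m)\le4jm .$$
Summing over $j$ gives $F(X)\le4\sum_j\kappa_j\le1/4$. ∎

### A.2 Lemma 3.2

**Step 1: the maximizer is a pointwise maximizer.** Put $G_i=A_i(X)^{-1}$ and
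$$\Psi_w(x)=\sum_{i=1}^La_i\big(\langle G_iw_i,x\rangle-Q_i(x)\big),\qquad W(w)=\max_{x\in P}\Psi_w(x).$$

For any random point $Y$ of $P$, the derivative of $F$ at $X$ in direction $Y-X$ is $\mathbb E\langle\nabla\Psi_w(X),Y-X\rangle$. It is nonpositive by optimality.

Let $Y$ equal a fixed $x$ on an arbitrary event and equal $X$ elsewhere, and let $x$ range over a countable dense subset of $P$. It follows that, almost surely, $\langle\nabla\Psi_w(X),x-X\rangle\le0$ for all $x\in P$.

From now on, unindexed symbols refer to level $j$, except that $w$ remains the full Gaussian vector. Expanding the quadratics gives, almost surely,
$$\Psi_w(X)-\Psi_w(x)\ge a\rho^{-2}|\Pi^\perp(X-x)|^2\qquad\text{for all }x\in P.\tag{5}$$
In particular, $W(w)=\Psi_w(X)$.

Let $\varepsilon=\Psi_w(X)-\Psi_w(X')\ge0$. Concavity of $\log\det$ gives
$$\mathbb E\varepsilon\le F(X)-F(X')\le a\tau^2 .\tag{6}$$
By (5), (6) and Cauchy–Schwarz,
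$$\mathbb E|\Pi^\perp(X-X')|\le\tau\rho .\tag{7}$$

**Step 2: two bounds on $G$.** The function $W$ is convex and Lipschitz, and $\nabla_{w_j}W=aG\Pi X$ almost everywhere. Gaussian integration by parts shows that
$$aGS=\mathbb E[W(w)(w_jw_j^\top-I)]$$
is symmetric.

Write $S=A-\rho I+B$ with $B$ antisymmetric. Symmetry of $GS$ gives $GB+BG=0$, and so $B=0$ because $G\succ0$. Therefore
$$S=A-\rho I,\qquad GS=I-\rho G\preceq I.\tag{8}$$

The same holds at every level, so $\mathbb EW\le\sum_ia_i\operatorname{tr}(G_iS_i)\le\sum_ia_im_i\le1/16$.

Next let $x,x'\in P$ and $\eta=\sum_ia_iG_iw_i$. Since $\sum_ia_iQ_i\le1/16$ on $K$,
$$\mathbb EW+\frac1{16}\ge\mathbb E\max\{\langle\eta,x\rangle,\langle\eta,x'\rangle\}=\frac12\mathbb E|\langle\eta,x-x'\rangle|\ge\frac{a|G\Pi(x-x')|}{\sqrt{2\pi}} .$$
The last step uses independence of the $w_i$. Together with $Q\le m$, this gives
$$|G\Pi(x-x')|\le1/a,\qquad|\Pi^\perp(x-x')|\le2\rho\sqrt m\le\rho/a .\tag{9}$$

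Now fix $y$. If $\Pi y=0$, then (4) follows from (7). Otherwise set
$$u=\frac{A\Pi y}{|A\Pi y|},\qquad g=\langle u,w_j\rangle,\qquad\nu=|A\Pi y|+\rho|y| .$$
Let $p$ denote the standard normal density. The choice of $h$ gives $p(h)\le a/4$. We will prove
$$\nu\le2h\big(\sigma_X(y)+\rho|y|\big),\qquad\mathbb E|\langle y,X-X'\rangle|\le4\tau\nu .\tag{10}$$
Since $8h\tau=\kappa$, these two inequalities imply (4).

**Step 3: the spread is large.** Obtain $\tilde w$ from $w$ by replacing the coordinate $g$ with an independent copy $\tilde g$, and put $\tilde X=X(\tilde w)$. Apply (5) at $w$ with $x=\tilde X$, and at $\tilde w$ with $x=X$. Adding the results gives
$$(g-\tilde g)\langle Gu,X-\tilde X\rangle\ge2\rho^{-2}|\Pi^\perp(X-\tilde X)|^2 .$$

We have $\mathbb E[(g-\tilde g)(X-\tilde X)]=2\mathbb E[gX]$. By (8), the left side above therefore has mean $2\langle u,GSu\rangle\le2$. Hence $\mathbb E|\Pi^\perp(X-\tilde X)|^2\le\rho^2$, and Cauchy–Schwarz gives $|\Pi^\perp\mathbb E[gX]|\le\rho$.

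Let $\xi=\langle y,X-\mathbb EX\rangle$. Using (8),
$$\mathbb E[g\xi]=\langle\Pi y,(A-\rho I)u\rangle+\langle y,\Pi^\perp\mathbb E[gX]\rangle\ge\nu-3\rho|y| .$$
By (9), $|\xi|\le\nu/a$. Splitting at $|g|=h$ and using $\mathbb E[|g|\mathbf 1_{|g|>h}]=2p(h)$, we get
$$\mathbb E[g\xi]\le h\sigma_X(y)+2p(h)\nu/a\le h\sigma_X(y)+\nu/2 .$$
Thus $\nu\le2h\sigma_X(y)+6\rho|y|$. Since $h\ge3$, the first inequality in (10) follows.

**Step 4: the change is small.** Put $\zeta=\langle Gu,X\rangle$ and $\zeta'=\langle Gu,X'\rangle$. Let $W_\pm$ be the values of $W$ after $w_j$ is shifted by $\pm\tau u$. Testing the maximum at $X$ and at $X'$ gives
$$W_\pm\ge W\pm a\tau\zeta,\qquad W_\pm\ge W-\varepsilon\pm a\tau\zeta' .$$
Adding these with opposite signs yields
$$a\tau|\zeta-\zeta'|\le W_++W_--2W+\varepsilon .$$

Let $\varphi(s)$ be the average of $W/a$ over all other Gaussian coordinates, with $g$ fixed at $s$. This function is convex, so $\mu=\varphi''$ is a nonnegative measure.

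The slopes of $\varphi$ lie in the interval $\{\langle Gu,x\rangle:x\in P\}$. By (9), $\mu(\mathbb R)\le1/a$. Integration by parts and (8) give
$$\int p\,d\mu=\mathbb E[g\varphi'(g)]=\mathbb E[g\zeta]=\langle u,GSu\rangle\le1 .$$

Suppose that $|s-r|\le\tau$. If $|r|\le h$, then $p(s)\le e^{\tau h}p(r)$. If $|r|>h$, then $p(s)\le p(h-\tau)\le e^{\tau h}p(h)$. Since $e^{\tau h}\le2$,
$$\begin{aligned}\mathbb E[W_++W_--2W]&=a\iint(\tau-|s-r|)_+\,p(s)\,ds\,\mu(dr)\\&\le2a\tau^2\int\big(p(r)+p(h)\big)\,\mu(dr)\le3a\tau^2 .\end{aligned}$$

With (6), this gives $\mathbb E|\zeta-\zeta'|\le4\tau$. Finally, $\langle\Pi y,X-X'\rangle=|A\Pi y|(\zeta-\zeta')$. Combining this with (7) proves the second inequality in (10). ∎

### A.3 Proposition 2.3

**(a)** We use the greedy simplex argument that relates widths to entropy (compare Li and Siegel, 2024).

Let $m=\max\{1,\lceil\log N(K,\rho)\rceil\}$. A maximal $\rho$-separated subset of $K$ is a $\rho$-net with at most $e^m$ points. Pick $v_0\in K$. For $i=1,\dots,m$, let $v_i\in K$ be farthest from $\operatorname{aff}(v_0,\dots,v_{i-1})$. These distances are nonincreasing. Let $\ell$ be the last of them.

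If $\ell>0$, the simplex on $v_0,\dots,v_m$ lies in $K$ and has $m$-volume at least $\ell^m/m!$. It is covered by the balls of the net, so
$$\ell^m/m!\le e^m\rho^m(2\pi e/m)^{m/2}.$$
In every case, then, $\ell\le e\sqrt{2\pi e}\,\rho\sqrt m$.

Project the net onto $\operatorname{aff}(v_0,\dots,v_{m-1})$. Every point of $K$ is within $\sqrt{\ell^2+\rho^2}\le12\rho\sqrt m$ of the projected net. Thus $d(\rho)\le144m$.

**(b)** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the semi-axes, padded with zeros. The box with half-sides $\lambda_i/\sqrt m$, $i\le m$, lies in $K$. We claim:
$$\text{if this box has }\textstyle\sum_ik_i<m,\text{ then }d(\rho)\le10m.\tag{11}$$
Taking $m=b(\rho)+1$ then proves (b).

To prove (11), put $r=\rho\sqrt m$. We have $\lambda_i\le3^{k_i+1}r$ for $i\le m$. The $k_i$ are nonincreasing and sum to less than $m$, so $k_m=0$. Hence $K$ lies within $3r$ of the central subspace spanned by its first $m$ axes, or by all its axes if there are fewer.

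Inside that subspace, the ellipsoid with semi-axes $3^{k_i+1}r$ contains both the projection of $K$ and the ball of radius $r$. By comparing volumes, it has an $r$-net of size at most
$$3^m\prod_i3^{k_i+1}\le3^{3m}\le e^{10m}.$$
Every point of $K$ is within $\sqrt{10}\,r=\rho\sqrt{10m}$ of this net, which proves (11).

**(c)** Since $d$ is monotone in $K$, we may take $K$ to be the ball. Every box in it has $\sum_is_i^2\le R^2$, and $9^{k_i}\le1+s_i^2/\rho^2$. Concavity gives $b(\rho)\le n\log_9(1+R^2/(n\rho^2))$. Now apply (b).

For the lower bound, use $k=\min\{n,\lfloor R^2/(16\rho^2)\rfloor\}$ half-sides equal to $R/\sqrt k\ge4\rho$. Each has $k_i\ge1$ and $k_i\ge c\log(1+R^2/(k\rho^2))$. If $k=n$, this proves the claim. Otherwise
$$b(\rho)\ge k\ge\frac{R^2}{32\rho^2}\ge\frac n{32}\log\Big(1+\frac{R^2}{n\rho^2}\Big).\qquad∎$$

### A.4 Theorems 2.5 and 2.6

Both proofs adapt the reductions of Ho et al., with epochs in place of path length.

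**Mistakes.** Split any finite horizon into at most $\bar J(\rho/2)$ intervals on which $(\theta_t)$ has diameter at most $\rho/2$. Consider one such interval $[s,t]$.

Since $\theta_t\in P_t$, some $\theta$ within $\rho/2$ of $\theta_t$ has an $f\in\mathbb T[\theta]$ that explains all transitions in the interval. Every parameter used there is within $\rho$ of $\theta$. The interval therefore contains at most $M$ mistakes. Theorem 2.5 follows from $d(\rho/2)\le4d(\rho)$.

**State.** Let $\Delta_t=|\theta_{t+1}-\theta_t|$. The point $\theta_{t+1}$ is a limit of parameters that explain the transition from $x_t$ to $x_{t+1}$. Hence
$$\|x_{t+1}\|\le\alpha\Delta_t\|x_t\|+\beta .$$
By Theorem 2.4,
$$\sum_t\log_+(2\alpha\Delta_t)=\int_{1/(2\alpha)}^\infty\#\{t:\Delta_t>r\}\,\frac{dr}r\le\Gamma .$$
So any product of $k$ consecutive factors $\alpha\Delta_t$ is at most $2^{-k}e^\Gamma$. Unrolling the recursion proves Theorem 2.6. ∎

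### A.5 Theorem 2.7

Take inputs $u\in\mathcal H$ and the oracle $\pi[\theta]\equiv\theta$. The plant produces a signal $v$ subject to the sector condition
$$|v|^2\le\langle v,\theta-u\rangle .\tag{12}$$
This condition allows $v=0$, implies $|v|\le|\theta-u|$, and is linear in $\theta$. In both problems below, $\mathbb T[\theta]$ consists of all maps that obey the stated rules. Consistent sets are therefore convex.

**The adversary.** We use a standard resisting oracle. Fix $r>0$ and start from a box attaining $b(r)$. Given $u$, a *cut* chooses an axis with current half-side $s>3r$ and keeps the outer third of the box farther from $u$ along that axis. The new box is at distance at least $s/3>r$ from $u$.

The adversary returns $v=\operatorname{proj}(u)-u$, where the projection is onto the new box. Then $|v|>r$, and (12) holds for every $\theta$ in the new box. In total, $b(r)$ cuts are available.

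Any $\theta^*$ in the final box explains the whole trajectory. Indeed, define $f^*$ by the observed transitions along the trajectory and by $v=0$ elsewhere.

**(i)** The state is $(v,k)\in\mathcal H\times\{0,\dots,M\}$, starting at $(0,0)$. The next signal $v^+$ obeys (12). The counter becomes $k^+=M$ if $|v^+|>\rho$, and $k^+=\max(k-1,0)$ otherwise. A mistake means $k>0$.

If $|u-\theta|\le\rho$ throughout an interval, the counter is never raised. So the oracle is uniformly $\rho$-robust with constant $M$.

The adversary takes $r=\rho$, cuts whenever $k=0$ and a cut remains, and otherwise returns $0$. Each cut causes $M$ mistakes.

**(ii)** The state is $x\in\mathcal H$, with $x^+=\alpha|x|\,v$ and $v$ obeying (12). The oracle is $(\alpha,0)$-single-step robust. Cutting at every step gives $|x_{b(r)}|\ge(\alpha r)^{b(r)}|x_0|$. Take the supremum over $r$. ∎

### A.6 Corollary 2.8

The mistake bound follows from Proposition 2.3(b).

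For the state bound, the same proposition gives
$$d(r)\le10\Big(1+\frac{\Gamma_*}{\log(\alpha r)}\Big)\qquad\text{for }r\ge e/\alpha .$$
Consequently $d(r)\le64\,d(8r)\le640(1+\Gamma_*)$ for all $r\ge1/(2\alpha)$.

Let $D=\operatorname{diam}K$, which we may assume positive. A segment of length $D$ shows that $b(D/7)\ge1$, so $\log(\alpha D)\le\Gamma_*+2$. Substituting $s=\log(\alpha r)$ in the integral for $\Gamma$ gives
$$\Gamma\le C\log^6(2+\Gamma_*)\Big(1+\Gamma_*+\int_1^{\Gamma_*+2}\big(1+\Gamma_*/s\big)\,ds\Big)\le C(1+\Gamma_*)\log^7(2+\Gamma_*).\qquad∎$$

### A.7 Proposition 2.9

The state consists of a number $z$ and the endpoints of a reported interval. The next reported interval may be any closed bounded interval containing $\theta$. A mistake occurs when $|u-z|>2\rho$. In that case $z^+=u$, and otherwise $z^+=z$.

Take $\pi[\theta]\equiv\theta$. If all inputs are within $\rho$ of one parameter, then no mistake can follow the first. So $M=1$.

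The adversary first reports $[0,R]$. It then shrinks the interval to the endpoint farther from $\theta_1$, in Hausdorff steps of at most $\rho/\gamma$. By (2), the selection moves in steps of at most $\rho$, and it ends at distance at least $R/2$ from $\theta_1$.

We always have $|z_{t+1}-\theta_t|\le2\rho$. From time $2$ on, $z$ must therefore travel at least $R/2-4\rho$. It moves only at mistakes, and by at most $3\rho$ each time. There are thus at least $R/(6\rho)-2$ mistakes. ∎
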